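# The Exact Worst-Case Bias of Self-Normalized Off-Policy Estimators for Ranking

Claude

*Autonomous unpublished manuscript*

We determine the worst-case bias of the self-normalized ranking estimators of London et al. exactly, for every sample size and every variance of the importance weights. The result holds even when the logging policy adapts to past data, and the worst case is an i.i.d. log whose weights take two values. With $n$ records, rewards in $[0,1]$ and weight variance $\sigma^2$, it yields a per-position bias bound of $c(\sigma)/(n+\sigma^2)$, where $c(\sigma)=\sigma(1+\sigma^2)/2$ for $\sigma\le1$ and $c(\sigma)=\sigma^2$ for $\sigma\ge1$. This bound is exact at $n=1$ and asymptotically exact as $n\to\infty$, for every $\sigma$. The case of one position gives the same results for ordinary self-normalized importance sampling.

## 1 INTRODUCTION

A new ranker is usually assessed on logged data before it is shown to users. Importance weighting does this without bias, but its variance can be large. A common remedy is *self-normalization*, which divides the estimate by the average importance weight [17]. It needs no tuning, but it introduces a bias, and a practitioner needs to know how large that bias can be.

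London et al. [13] brought self-normalization to ranking with two estimators, SNIPM and SNIPM-G. Their main result bounds the bias per position by $M(6\sigma^2+2\sigma)/n$, where $M$ is the range of the rewards, $\sigma^2$ is the variance of the relevant weights, and $n$ is the number of i.i.d. records. The order $1/n$ cannot be improved for these estimators [4]. However, the bound says nothing until $n$ exceeds $6\sigma^2+2\sigma$, and it leaves open how large the bias can actually be.

In this paper, we compute the worst case. Given $n$, the weight variances and the target policy's true reward, we find the smallest and largest possible expectation of each estimator as an explicit binomial sum. The proof compares an arbitrary log with a two-point log, one record at a time, so it also covers adaptive logging. We then derive a closed-form bound with the optimal constant for every $\sigma$. It is smaller than the bound of [13] by a factor of at least 4, and at least 6 when $\sigma\ge1$, and it is never vacuous. When $2n\le1+\sigma^2$, we show that the worst-case bias per position is exactly $M\big(\sigma^2/(1+\sigma^2)\big)^n$.

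## 2 PRELIMINARIES

We use the ranking model of [13]. Given a context $x$, a policy $\pi$ draws a list $A=(a_1,\dots,a_k)$ of distinct items, and a reward is observed at each position. We write $\pi(a\,|\,x,j)$ for the probability that item $a$ is placed at position $j$. Rewards follow the *item-position model* [12]: given $x$ and $A$, the mean reward at position $j$ is a function $\bar r(x,a_j,j)$. The expected reward of $\pi$ is
$$R(\pi)\triangleq\sum_{j=1}^kR(\pi;j),\qquad R(\pi;j)\triangleq\mathbb E_x\,\mathbb E_{a\sim\pi(\cdot|x,j)}[\bar r(x,a,j)].$$

### 2.1 Off-Policy Evaluation

The log consists of $n$ records $(x_i,(a_{ij},r_{ij})_{j=1}^k)$, with $n$ fixed in advance. Let $\mathcal F_i$ be the history up to record $i$. The $i$-th list is drawn from a logging policy $\pi_{0,i}$, which may depend on $\mathcal F_{i-1}$. Conditioning on the history changes neither the context distribution nor $\bar r$. The i.i.d. setting of [13] is a special case. Define
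$$w_{ij}\triangleq\frac{\pi(a_{ij}\,|\,x_i,j)}{\pi_{0,i}(a_{ij}\,|\,x_i,j)},\qquad W_i\triangleq\frac1k\sum_{j=1}^kw_{ij}.$$
The locally and globally normalized estimators are
$$\hat R_{\rm SNIPM}\triangleq\sum_{j=1}^k\frac{\sum_iw_{ij}r_{ij}}{\sum_iw_{ij}},\qquad \hat R_{\text{SNIPM-G}}\triangleq\frac{\sum_i\sum_jw_{ij}r_{ij}}{\sum_iW_i}.\tag{1}$$
Both are equivariant under shifts of the reward, so we take the reward range to be $[0,M]$, with $M>0$. A denominator can vanish, for example when $\pi$ is deterministic. The ratio may then be given any value in its range, which is $[0,M]$ for a term of SNIPM and $[0,kM]$ for SNIPM-G. Our results hold for every such convention.

For $k=1$, both estimators reduce to self-normalized importance sampling, whose bias under i.i.d. sampling is well studied. Agapiou et al. [1] give a bound that reads $6M(1+\sigma^2)/n$ in our notation, and [13] refines their argument. Metelli et al. [14] give a bound of order $M\sigma/\sqrt n$. Deligiannidis et al. [4] establish the limit of $n$ times the bias for a fixed instance. Shin et al. [16] study the same leading term, and two-point examples, for importance resampling.

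A better benchmark follows from the Jensen inequality that Verdun et al. [18] use to analyze resampling. For $M=1$, it shows that the expected estimate is at least $\mathbb E[nwr/(w+n-1)]$. Applying this to $r$ and to $1-r$ bounds the absolute bias by
$$\frac{\mathbb E[w(w-1)_+]}{n}\le\frac{\sigma^2+\sigma/2}{n}.\tag{2}$$
Our closed form is strictly smaller than the right side of Eq. 2 for all $n$ and $\sigma>0$, and so is its leading constant. To our knowledge, neither the exact worst case for $n\ge2$ nor the optimal constant was previously known.

Other work changes the procedure. Examples are iterated resampling [3], additive control variates [6], and selection rules with smaller error than resampling [9, 16]. We keep the estimators in Eq. 1 as they are.

## 3 THE WORST CASE FOR SELF-NORMALIZATION

Consider one position with $M=1$, and two items with rewards 1 and 0. The target policy shows the rewarding item with probability $\mu\in(0,1]$, and the logging policy shows it with probability $p$. The weights then have variance $(\mu-p)^2/(p(1-p))$. The smallest $p$ for which this is at most $\sigma^2>0$ is the smaller root of $(\mu-p)^2=\sigma^2p(1-p)$:
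$$p\triangleq\frac{2\mu+\sigma^2-\sigma\sqrt{\sigma^2+4\mu(1-\mu)}}{2(1+\sigma^2)}\in(0,\mu).\tag{3}$$
The two weights are $h\triangleq\mu/p$ and $\ell\triangleq(1-\mu)/(1-p)$. We say that a weight-reward pair has the *extremal law* if it equals $(h,1)$ with probability $p$ and $(\ell,0)$ otherwise. On $n$ independent such records, with $0/0=0$, the self-normalized estimate has mean
$$g_n(\mu,\sigma)\triangleq\sum_{m=1}^n\binom nmp^m(1-p)^{n-m}\frac{mh}{mh+(n-m)\ell}.\tag{4}$$
We set $g_n(0,\sigma)\triangleq0$ and $g_n(\mu,0)\triangleq\mu$, and define
$$B_n(\sigma)\triangleq\sup_{0<\mu<1}\{\mu-g_n(\mu,\sigma)\}.$$

### 3.1 Bias Analysis

Our main result is that no environment and no logging strategy is worse than this example. Proofs are in Appendix A.

**Proposition 1.** *Suppose that, almost surely and for all $i$ and $j$: (common support) $\pi(a\,|\,x,j)>0$ implies $\pi_{0,i}(a\,|\,x,j)>0$; (bounded rewards) $r_{ij}\in[0,M]$. Let $\mu_j\triangleq R(\pi;j)/M$ and $\bar\mu\triangleq R(\pi)/(kM)$.*

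*(a) If $\mathrm{Var}(w_{ij}\,|\,\mathcal F_{i-1})\le\sigma_j^2$ for all $i,j$, then*
$$M\sum_{j=1}^kg_n(\mu_j,\sigma_j)\le\mathbb E[\hat R_{\rm SNIPM}]\le M\sum_{j=1}^k\big(1-g_n(1-\mu_j,\sigma_j)\big).\tag{5}$$

*(b) If $\mathrm{Var}(W_i\,|\,\mathcal F_{i-1})\le\sigma_W^2$ for all $i$, then*
$$kM\,g_n(\bar\mu,\sigma_W)\le\mathbb E[\hat R_{\text{SNIPM-G}}]\le kM\big(1-g_n(1-\bar\mu,\sigma_W)\big).\tag{6}$$

*For all $n$, $k$, variance bounds, and values $\mu_j$ (respectively $\bar\mu$) in $(0,1)$, each of the four inequalities is attained by an i.i.d. log. Consequently, taking suprema over the instances allowed in (a) and in (b), respectively,*
$$\sup\big|\mathbb E[\hat R_{\rm SNIPM}]-R(\pi)\big|=M\sum_{j=1}^kB_n(\sigma_j),\qquad\sup\big|\mathbb E[\hat R_{\text{SNIPM-G}}]-R(\pi)\big|=kM\,B_n(\sigma_W).\tag{7}$$

Evaluating $B_n$ requires only a one-dimensional maximization. The next result describes it in closed form. Let
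$$c(\sigma)\triangleq\begin{cases}\sigma(1+\sigma^2)/2,&0\le\sigma\le1,\\ \sigma^2,&\sigma\ge1.\end{cases}$$

**Proposition 2.** *For all $n\ge1$ and $\sigma>0$,*
$$B_n(\sigma)\le\frac{c(\sigma)}{n+\sigma^2}.\tag{8}$$
*The ratio of the left side to the right side is always at least $1/4$, and it equals 1 when $n=1$. It tends to 1 as $n\to\infty$ with $\sigma$ fixed, and as $\sigma\to0$ or $\sigma\to\infty$ with $n$ fixed. Moreover,*
$$B_n(\sigma)=\left(\frac{\sigma^2}{1+\sigma^2}\right)^n\qquad\text{whenever }2n\le1+\sigma^2.\tag{9}$$

Together, the two propositions replace the bounds of [13, Proposition 1] with
$$\big|\mathbb E[\hat R_{\rm SNIPM}]-R(\pi)\big|\le\sum_{j=1}^k\frac{M\,c(\sigma_j)}{n+\sigma_j^2},\qquad\big|\mathbb E[\hat R_{\text{SNIPM-G}}]-R(\pi)\big|\le\frac{kM\,c(\sigma_W)}{n+\sigma_W^2}.$$
Neither part of the fraction in Eq. 8 can be improved at any $\sigma$. The limit $n\to\infty$ rules out a smaller numerator. Given that numerator, the case $n=1$ rules out a larger offset in the denominator.

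We can also compare the two estimators. By Minkowski's inequality, we may take $\sigma_W\le\frac1k\sum_j\sigma_j$. Since $c$ is increasing and convex, $k\,c(\sigma_W)\le\sum_jc(\sigma_j)$. Thus the optimal leading constant for global normalization is never larger than the one for local normalization.

Finally, take $k=1$ and let the reward be the indicator of an event. Then Proposition 3 in the appendix shows that $B_n(\sigma)$ is the exact worst-case total variation error of importance resampling from $n$ candidates, when the $\chi^2$-divergence of the target from the proposal is at most $\sigma^2$. At $n=1$, Eq. 8 is the classical sharp inequality between total variation and $\chi^2$ (see [15]), so Eq. 8 extends that inequality to every $n$.

## 4 NUMERICAL EXAMPLES

The table compares the bounds for one position with $M=1$. The entries are evaluations of formulas, rounded to three digits. The value $\sigma^2=99$ arises when the target policy always picks an item that is logged with probability $0.01$. The last column is a bias that actually occurs. It comes from Eq. 14 with the indicated parameter $u$, or from Eq. 9.

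| $\sigma^2$ | $n$ | Bound of [13] | Eq. 2 | Eq. 8 | Lower bound on $B_n$ |
|---|---|---|---|---|---|
| 1 | 10 | 0.800 | 0.150 | 0.0909 | 0.0630 ($u=0.25$) |
| 1 | $10^3$ | 0.00800 | 0.00150 | 0.000999 | 0.000976 ($u=0.05$) |
| 99 | 50 | 12.3 | 2.08 | 0.664 | 0.605 (exact) |
| 99 | $10^3$ | 0.614 | 0.104 | 0.0901 | 0.0522 ($u=0.3$) |
| 99 | $10^5$ | 0.00614 | 0.00104 | 0.000989 | 0.000930 ($u=0.03$) |

## 5 CONCLUSIONS AND FUTURE WORK

We have found the exact worst-case bias of both self-normalized ranking estimators under a variance constraint, along with a sharp closed-form bound. Adaptive logging does not increase the worst case, provided that the conditional variances obey the same constraint. Our argument does not give the worst-case mean squared error, nor the worst-case bias when the weights have only a moment of order below two. We leave both questions open.

## A DEFERRED PROOFS

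### A.1 Proof of Proposition 1

As in [13], we begin with a single ratio. We show that replacing one record by an extremal one cannot increase the expected estimate, whatever the other records are. The replacement method goes back to Lindeberg [10], and Bentkus [2] compares martingales with two-point sums in a similar way. Tangent bounds and extremal laws with few atoms are classical in moment problems [5, 7]. The root in Eq. 3 has the form of the lower endpoint of Wilson's score interval [11].

In the next two lemmas, $\mu\in(0,1]$, $\sigma>0$, and $(w,r)$ is a random pair with
$$w\ge0,\quad r\in[0,1],\quad\mathbb E[w]=1,\quad\mathbb E[wr]=\mu,\quad\mathbb E[w^2]\le1+\sigma^2.\tag{10}$$

**Lemma 1.** $\mathbb E[w^2r]\le\mu h$.

*Proof.* Let $q\triangleq\mu^2/\mathbb E[w^2r]>0$. Since $\mu h=\mu^2/p$, we must show that $q\ge p$. This is clear if $q\ge\mu$, so assume $q<\mu\le1$. By Cauchy–Schwarz, $\mu^2\le\mathbb E[w^2r]\,\mathbb E[r]$, so $q\le\mathbb E[r]$. Cauchy–Schwarz also gives
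$$(1-\mu)^2\le\mathbb E[w^2(1-r)]\,\mathbb E[1-r]\le\mathbb E[w^2(1-r)]\,(1-q).$$
Hence
$$1+\sigma^2\ge\mathbb E[w^2r]+\mathbb E[w^2(1-r)]\ge\frac{\mu^2}q+\frac{(1-\mu)^2}{1-q}=1+\frac{(\mu-q)^2}{q(1-q)}.$$
So $q$ lies between the roots of the convex quadratic $t\mapsto(\mu-t)^2-\sigma^2t(1-t)$, whose smaller root is $p$. □

Let $\psi(N,T)\triangleq N/T$ for $0\le N\le T$, with $\psi(0,0)\triangleq0$.

**Lemma 2.** *For all constants $0\le N\le T$,*
$$\mathbb E[\psi(N+wr,T+w)]\ge p\,\psi(N+h,T+h)+(1-p)\,\psi(N,T+\ell).$$

*Proof.* By Cauchy–Schwarz and Lemma 1,
$$\mathbb E[r]\ge\mathbb E[r\mathbb 1\{w>0\}]\ge\frac{\mu^2}{\mathbb E[w^2r]}\ge p.\tag{11}$$
If $T=0$, the claim reads $\mathbb E[r\mathbb 1\{w>0\}]\ge p$, which we have just shown.

Let $T>0$ and $\alpha\triangleq N/T\in[0,1]$. Then
$$\psi(N+wr,T+w)=\alpha+(1-\alpha)\frac{wr}{T+w}-\alpha\frac{w(1-r)}{T+w}.\tag{12}$$
We bound the two fractions using tangent lines at $h$ and at $\ell$. By convexity and concavity, respectively,
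$$\frac1{T+w}\ge\frac1{T+h}-\frac{w-h}{(T+h)^2},\qquad\frac w{T+w}\le\frac{\ell^2+Tw}{(T+\ell)^2}.$$
Multiplying the first inequality by $wr$ and using Lemma 1, we get
$$\mathbb E\left[\frac{wr}{T+w}\right]\ge\frac\mu{T+h}.$$
Multiplying the second by $1-r$, and using Eq. 11 and $(1-p)\ell=1-\mu$, we get
$$\mathbb E\left[\frac{w(1-r)}{T+w}\right]\le\frac{\ell^2(1-p)+T(1-\mu)}{(T+\ell)^2}=\frac{1-\mu}{T+\ell}.$$
Both bounds are equalities under the extremal law. Substituting them into Eq. 12 proves the claim. □

**Proposition 3.** *Let $\mu\in[0,1]$ and $\sigma\ge0$. Let $(w_i,r_i)_{i=1}^n$ be adapted to $(\mathcal F_i)$, and suppose that each pair satisfies Eq. 10 conditionally on $\mathcal F_{i-1}$. Let $\hat\mu\triangleq\sum_iw_ir_i/\sum_iw_i$, with any value in $[0,1]$ if the denominator vanishes. Then*
$$g_n(\mu,\sigma)\le\mathbb E[\hat\mu]\le1-g_n(1-\mu,\sigma).$$

*Proof.* The upper bound is the lower bound applied to the rewards $1-r_i$. The lower bound is trivial if $\mu=0$. If $\sigma=0$, all weights equal one and $\mathbb E[\hat\mu]=\mu$.

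Otherwise, let $(w_i^*,r_i^*)_{i=1}^n$ be i.i.d. with the extremal law, independent of $\mathcal F_n$. For $m=0,\dots,n$, define
$$H_m\triangleq\psi\Big(\sum_{i\le m}w_ir_i+\sum_{i>m}w_i^*r_i^*,\ \sum_{i\le m}w_i+\sum_{i>m}w_i^*\Big).$$
Fix $m\ge1$, and condition on $\mathcal F_{m-1}$ and on the starred pairs with $i>m$. This fixes the $n-1$ records shared by $H_m$ and $H_{m-1}$. The remaining record satisfies Eq. 10 in $H_m$, and has the extremal law in $H_{m-1}$. Lemma 2 therefore gives $\mathbb E[H_m]\ge\mathbb E[H_{m-1}]$. Thus
$$\mathbb E[\hat\mu]\ge\mathbb E[H_n]\ge\mathbb E[H_0]=g_n(\mu,\sigma).\qquad\square$$

*Proof of Eq. 5.* Common support and the item-position model give
$$\mathbb E[w_{ij}\,|\,\mathcal F_{i-1}]=\mathbb E_x\sum_a\pi(a\,|\,x,j)=1,\qquad\mathbb E[w_{ij}r_{ij}\,|\,\mathcal F_{i-1}]=\mathbb E_x\sum_a\pi(a\,|\,x,j)\,\bar r(x,a,j)=M\mu_j.$$
Apply Proposition 3 to $(w_{ij},r_{ij}/M)_{i=1}^n$, and sum over $j$. □

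*Proof of Eq. 6.* Let $\tilde r_i\triangleq\sum_jw_{ij}r_{ij}/(kMW_i)\in[0,1]$, with $\tilde r_i\triangleq0$ if $W_i=0$. Then $\mathbb E[W_i\,|\,\mathcal F_{i-1}]=1$ and $\mathbb E[W_i\tilde r_i\,|\,\mathcal F_{i-1}]=\bar\mu$. Moreover,
$$\hat R_{\text{SNIPM-G}}=kM\,\frac{\sum_iW_i\tilde r_i}{\sum_iW_i}.$$
Apply Proposition 3 to $(W_i,\tilde r_i)_{i=1}^n$. □

*Proof of attainment and Eq. 7.* Take one context and $2k$ items. Each position has its own good item, with reward $M$, and its own bad item, with reward 0.

For (a), both policies fill the positions independently. At position $j$, the target policy shows the good item with probability $\mu_j$. The logging policy shows it with the probability given by Eq. 3 for $(\mu_j,\sigma_j)$, or with probability $\mu_j$ if $\sigma_j=0$.

For (b), both policies show either all the good items or all the bad items. The target policy shows the good list with probability $\bar\mu$, and the logging policy with the corresponding probability for $(\bar\mu,\sigma_W)$.

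In both cases all weights are positive, the variances have the prescribed values, and the lower bound is attained by the definition of $g_n$. To attain the upper bounds, start from $1-\mu_j$ or $1-\bar\mu$ and exchange the rewards 0 and $M$.

Finally, $g_n(\cdot,\sigma)$ is continuous at $\mu=1$, and $B_n(\sigma)\ge0$ by Eq. 14 below. Hence $\mu-g_n(\mu,\sigma)\le B_n(\sigma)$ on all of $[0,1]$, and Eq. 7 follows. □

*Remark 1.* Lemma 2 uses the variance constraint only through $\mathbb E[w^2r]\le\mu h$. Suppose that, in addition, $w\le C$ for a constant $C>1$. Then $\mathbb E[w^2r]\le\mu C$, so we may replace $p$ with $\max\{p,\mu/C\}$ in the definitions of $h$, $\ell$ and $g_n$. The resulting two-point law satisfies both constraints. Thus the same proof gives the exact worst case when the weights are also bounded. △

### A.2 Proof of Eq. 8

We first reparameterize the extremal law. Fix $\sigma>0$ and $\mu\in(0,1)$, and let
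$$s\triangleq\sigma^2,\qquad u\triangleq1-\ell\in(0,1),\qquad v\triangleq h-1>0,\qquad\delta\triangleq u+v,\qquad d\triangleq v-u>-1.$$
Since the weight has mean 1 and variance $s$, we have
$$p=u/\delta,\qquad uv=s,\qquad\delta^2=d^2+4s,\qquad\mu-p=\delta p(1-p)=s/\delta.$$
Its third central moment is $pv^3-(1-p)u^3=sd$. Conversely, every $u\in(0,1)$, with $v=s/u$, arises from some $\mu\in(0,1)$. So $B_n(\sigma)$ is the supremum over $u\in(0,1)$ of $\beta\triangleq\mu-g_n(\mu,\sigma)$.

**Lemma 3.** *If $n=1$, then $\beta=s/\delta$. If $n\ge2$, let $\lambda\triangleq(n-2)/(n+2d)\ge0$ and $y\triangleq d-\lambda s$. Then $n+y>0$ and*
$$\beta\le\frac s\delta\cdot\frac{1+y}{n+y}.$$

*Proof.* For $n=1$, we have $g_1=p$. Let $n\ge2$, and let $K\sim\mathrm{Bin}(n,p)$ count the rewarded records. Then
$$\frac{Kh}{Kh+(n-K)\ell}=\frac Kn+\frac{\delta K(n-K)}{n\,(Kh+(n-K)\ell)}.$$
For any $f$, we have $\mathbb E[K(n-K)f(K)]=n(n-1)p(1-p)\,\mathbb E[f(K'+1)]$, where $K'\sim\mathrm{Bin}(n-2,p)$. Therefore
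$$\beta=\frac s\delta\big(1-(n-1)\,\mathbb E[1/Z]\big),$$
where $Z>0$ is $h+\ell$ plus the sum of $n-2$ independent extremal weights.

The variable $Z$ has mean $n+d$, variance $V\triangleq(n-2)s$, and third central moment $Vd$. Let $U\triangleq1-(Z-n-d)/(n+2d)$. Then $\mathbb E[U]=1$ and
$$0<\mathbb E[ZU^2]=n+d-\frac{2V}{n+2d}+\frac{(n+d)V+Vd}{(n+2d)^2}=n+y.$$
By Cauchy–Schwarz, $1\le\mathbb E[1/Z]\,\mathbb E[ZU^2]$, so $\mathbb E[1/Z]\ge1/(n+y)$. (This is the two-node Gauss quadrature bound for an inverse moment [8].) The claim follows. □

Let $Q\triangleq\delta\,c(\sigma)/s$, so that $Q=\delta(1+s)/(2\sigma)$ for $s\le1$ and $Q=\delta$ for $s\ge1$. In both cases $Q\ge1+s$. For $s\le1$, this follows from $\delta\ge2\sigma$. For $s\ge1$, we have $u<1<v$, so $\delta-1-s=(1-u)(v-1)>0$.

For $n=1$, Lemma 3 now gives $(1+s)\beta\le Qs/\delta=c(\sigma)$, as required. For $n\ge2$, it suffices by Lemma 3 to show that $X\le Q$, where
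$$X\triangleq\frac{(n+s)(1+y)}{n+y}=1+s+\theta(y-s),\qquad\theta\triangleq\frac{n-1}{n+y}>0.$$
If $y\le s$, then $X\le1+s\le Q$.

So assume $y>s$. Then $d\ge y>s$, which gives $\lambda\in[0,1)$, $\theta\in(0,1)$ and $d\le y+s$. Let $\phi\triangleq(1+\lambda)/2\in[1/2,1)$. Since $s/(1+y)\le\min\{s,1\}$,
$$\frac{1-\phi}\phi=\frac{1+d}{n-1+d}\le\frac{1+y+s}{n-1}\le(1+\min\{s,1\})\,\frac{1+y}{n-1}=(1+\min\{s,1\})\,\frac{1-\theta}\theta.\tag{13}$$

*Case $s\le1$.* Eq. 13 rearranges to $\theta(1+s\phi)\le(1+s)\phi$, and hence $\theta(1+s\phi^2)\le(1+s)\phi$. Write $X=\theta d+\eta$, where $\eta\triangleq1+s-2\theta\phi s$. Then
$$\eta^2+4s\theta^2=(1+s)^2-4s\theta\big[(1+s)\phi-\theta(1+s\phi^2)\big]\le(1+s)^2.$$
By Cauchy–Schwarz,
$$2\sigma X=(2\sigma\theta)\,d+\eta\,(2\sigma)\le\sqrt{4s\theta^2+\eta^2}\,\sqrt{d^2+4s}\le(1+s)\,\delta.$$
This is $X\le Q$.

*Case $s\ge1$.* Eq. 13 gives $\theta(1-\lambda)=2\theta(1-\phi)\le4\phi(1-\theta)\le4(1-\theta)$. Therefore
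$$\theta\lambda+5(1-\theta)\ge1.$$
Let $z\triangleq\max\{1-2u,0\}\le s$. Since $s\ge1$ and $1/u+9u\ge6$,
$$d-s=s(1/u-1)-u\ge1/u-1-u\ge5(1-2u).$$
Together with $d>s$, this gives $d-s\ge5z$. Hence
$$X=1+d-\theta\lambda s-(1-\theta)(d-s)\le1+d-z\big(\theta\lambda+5(1-\theta)\big)\le1+d-z\le d+2u=Q.$$

In all cases $\beta\le c(\sigma)/(n+s)$. Taking the supremum over $\mu$ proves Eq. 8. □

### A.3 Proof of Eq. 9 and of the Sharpness of Eq. 8

We keep the notation of Appendix A.2. Let $Y$ be the sum of $n-1$ independent extremal weights. By symmetry among the records,
$$g_n=n\mu\,\mathbb E\left[\frac1{h+Y}\right],\qquad1-g_n=n(1-\mu)\,\mathbb E\left[\frac1{\ell+Y}\right].$$
Now $\beta=\mu(1-g_n)-(1-\mu)g_n$ and $\mu(1-\mu)\delta=s\ell h/\delta$. The function $Y\mapsto1/((\ell+Y)(h+Y))$ is convex on $[0,\infty)$, so Jensen's inequality gives
$$\beta=\frac{s\ell h}\delta\,\mathbb E\left[\frac n{(\ell+Y)(h+Y)}\right]\ge\frac{s\ell h}\delta\cdot\frac n{(n-u)(n+v)}\ge\frac{s(1-u)(1+v)}{(u+v)(n+v)}.\tag{14}$$

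*Proof of Eq. 9.* Let $\rho\triangleq1+s$. Since $p=u^2/(u^2+s)$ and $h=1+s/u$,
$$\frac1\rho-p=\frac{(1-p)(1-u^2)}\rho=\frac{(1-\mu)(1+u)}\rho\in\left[0,\frac{2(1-\mu)}\rho\right],\qquad h\ge\rho.$$
Let $\omega\triangleq(1-p)^{n-1}$. With probability $\omega$ we have $\ell+Y=n\ell$, and otherwise $\ell+Y\ge h\ge\rho$. Thus
$$1-g_n\le(1-p)^n+\frac{n(1-\mu)(1-\omega)}\rho.$$
By the mean value theorem,
$$(1-p)^n-(1-1/\rho)^n\le n\omega(1/\rho-p)\le\frac{2n\omega(1-\mu)}\rho.$$
Since $\beta=(1-g_n)-(1-\mu)$, we obtain, for $2n\le\rho$,
$$\beta-(1-1/\rho)^n\le(1-\mu)\left(\frac{n(1+\omega)}\rho-1\right)\le0.$$
Conversely, as $\mu\to1$ we have $p\to1/\rho$ and $\ell\to0$, so Eq. 4 gives $\beta\to(1-1/\rho)^n$. □

*Remark 2.* The limiting value is the probability that the target's only item is never logged. The same example gives the minimax lower bounds for selection rules with bounded weights in [9, 16]. Eq. 9 shows that, for small $n$, it is also the worst case for self-normalization under a variance constraint alone. △

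*Proof of sharpness.* We treat each claim in Proposition 2 in turn.

For $n=1$, we have $\beta=s/\delta$. Letting $u\to\min\{\sigma,1\}$ gives $\sigma/2$ for $\sigma\le1$ and $s/(1+s)$ for $\sigma\ge1$. Both equal $c(\sigma)/(1+s)$.

As $n\to\infty$, Eq. 14 gives $\liminf_nnB_n(\sigma)\ge s\ell h/\delta$ for each fixed $u$. If $\sigma<1$, take $u=\sigma(1-\sigma)/(1+\sigma)$. Then
$$\ell=\frac{1+s}{1+\sigma},\qquad h=\frac{1+s}{1-\sigma},\qquad\delta=\frac{2\sigma(1+s)}{1-s},$$
so $s\ell h/\delta=c(\sigma)$. If $\sigma\ge1$, let $u\to0$, so that $s\ell h/\delta\to s=c(\sigma)$.

As $\sigma\to0$, take $u=v=\sigma$ in Eq. 14. This gives $B_n(\sigma)\ge\sigma(1-s)/(2(n+\sigma))$, which is asymptotic to $c(\sigma)/(n+s)$. As $\sigma\to\infty$, both sides of Eq. 8 tend to 1, by Eq. 9.

Finally, $v\ge s$ implies $(n+s)/(n+v)\ge(1+s)/(1+v)$. So Eq. 14 gives
$$(n+s)\,\beta\ge\frac{s(1-u)(1+s)}{u+v}.$$
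Take $u=\min\{\sigma,1\}/2$. For $\sigma\ge1$, the right side is $s(1+s)/(1+4s)\ge c(\sigma)/4$. For $\sigma\le1$, it is at least $\sigma(1+s)/5=2c(\sigma)/5$. This completes the proof of Proposition 2. □
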